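\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bd}{\,\overleftarrow{\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Global Convergence of Exact Cost-Increment Descent\\ with Actuator Noise and Quadratic Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

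\begin{abstract}
We study the exact cost-increment descent method for semilinear evolution equations with smooth Lipschitz dynamics and unconstrained, quadratically penalized controls. The method can be trapped at local minima. We run its feedback law with white noise in the control channels and use each recorded input as the next baseline. The invariant law of this iteration is then exactly the globally optimal law of the associated stochastic control problem. From any initial law of finite cost, the laws of the iterates converge to it, and the least cost of realizing them decreases to the optimal value. No convexity, step size or rejection step is needed. The result holds on separable Hilbert spaces with state-dependent channels. It also holds on Banach spaces, for constant channels in the domain of the generator and a Lipschitz terminal cost. In the latter setting, we prove linear convergence, determine the exact small-noise exponent of the mixing time, and obtain almost surely minimizing sequences for the deterministic problem.
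\end{abstract}

\section{INTRODUCTION}

Exact cost-increment formulas generate descent methods for optimal control that need no step size \cite{PS,Krotov}. Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{source} obtained such a formula for semilinear evolution equations. Their method propagates the terminal cost backward along a baseline control and applies the feedback that minimizes the resulting Hamiltonian. The costs decrease, but their limit need not be the optimal value.

This paper shows that the same feedback law can solve the global problem. We add white noise to the actuators, record the noisy input, and take this single path as the next baseline. For a quadratic control cost, the resulting Markov chain preserves the law of the \emph{optimally controlled} noisy system, at every noise level. Existing approaches to that law work differently. The stochastic increment method of \cite{CPSA} and policy iteration \cite{KSS} evaluate an expected cost-to-go at every iteration. Path-integral control \cite{Kappen} reweights an ensemble of paths, and the drift it represents is used for global optimization in \cite{LLTT}. Adjoint matching \cite{AM,FAS} fits a parametrized feedback to pathwise gradients. Function-space Metropolis methods \cite{CRSW} use a step size and a rejection step. Our iteration can be viewed as a Gibbs sampler \cite{GG} that scans infinitesimal increments of the input. The closest construction known to us is the limit of systematic-scan samplers that Stewart and Sahani \cite{SS} use to sample discrete distributions by point processes.

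The main contribution is Theorem~\ref{th:main}, which establishes exact invariance and monotone global convergence. Section~II states the problems and the two sets of hypotheses, one for Hilbert spaces and one for Banach spaces with constant channels. Section~III derives a two-sided increment formula and deduces the theorem. Under the second set of hypotheses, it also gives rates, global minimization of the deterministic cost, and an error bound for a sample-and-hold realization. All longer proofs are deferred to the appendix.

\section{Problem Statement and Analytical Foundations}

Let $A$ generate a $C_0$ semigroup $(S_t)$ on a real Banach space $X$. Fix $I\doteq[0,T]$, $\alpha>0$, $\mathrm x_0\in X$ and a nonempty compact convex set $U\subset\R^m$. The problem of \cite{source} is
\[
(\mathbf P)\qquad \inf\Big\{\I[u]\doteq\ell(x_T)+\frac\alpha2\|u\|^2\colon\ u\in\mathcal U\doteq L^\infty(I;U)\Big\}.
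\]
Here $\|\cdot\|$ is the norm of $L^2\doteq L^2(I;\R^m)$, and $x$ is the mild solution of
\begin{equation}\label{state}
\dd x_t=\bigl(Ax_t+f_t(x_t)\bigr)\dd t+G_t(x_t)\dd w_t,\qquad x_0=\mathrm x_0,
\end{equation}
with \emph{input} $w=\iota u\doteq\int_0^\cdot u(s)\dd s$. For $\epsilon>0$, its stochastic counterpart is
\[
(\mathbf P_\epsilon)\qquad V_\epsilon\doteq\inf\Big\{\E\Big[\ell(x_T)+\frac\alpha2\|u\|^2\Big]\colon\ w=\iota u+\sqrt\epsilon\,W\Big\}.
\]
The infimum is over all progressively measurable $\R^m$-valued processes with $\E\|u\|^2<\infty$, on any filtered probability space carrying an $m$-dimensional Brownian motion $W$. There is no pointwise constraint in $(\mathbf P_\epsilon)$.

\subsection{Notation, Standing Assumptions \& Preliminaries}

Let $\Omega\doteq\{w\in C(I;\R^m)\colon w_0=0\}$, with the norm $\|\cdot\|_\infty$. We denote by $\gamma$ the law of $\sqrt\epsilon\,W$ and put $\theta\doteq\alpha\epsilon$. Relative entropy is denoted by $\KL$, and
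\[
\nu(h)\doteq\int h\dd\nu,\qquad \Ent_\nu h\doteq\nu(h\log h)-\nu(h)\log\nu(h),\qquad \|\nu-\nu'\|_\TV\doteq\sup_{E}|\nu(E)-\nu'(E)|.
\]
Constants $C$ may depend on the data, including $\alpha$. They do not depend on $\epsilon\in(0,1]$, the iteration number, or the initial input.

Throughout, we assume:
\begin{itemize}
\item[$(\mathbf A)$] The maps $f_t\colon X\to X$ and $G_t\colon X\to\mathcal L(\R^m;X)$ are $C^1$. They and their derivatives are strongly measurable in $t$. Uniformly in $t$, the values $f_t(0)$, $G_t(0)$ are bounded, and $Df_t$, $DG_t$ are bounded and Lipschitz. The function $\ell\in C^1(X)$ is bounded below, and $D\ell$ is Lipschitz.
\end{itemize}
The conditions on $f$ and $G$ are those of \cite{source}. We also require one of the following:
\begin{itemize}
\item[$(\mathbf H)$] $X$ is a separable Hilbert space.
\item[$(\mathbf B)$] $G$ is constant with range in $D(A)$, and $D\ell$ is bounded.
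\end{itemize}
Under $(\mathbf H)$, equation \eqref{state} is understood in the It\^o sense. Its solution $x(w)$ is defined for $\gamma$-a.e.\ $w$. This suffices, since admissible inputs have laws absolutely continuous with respect to $\gamma$. Under $(\mathbf B)$, the equation makes sense for every $w\in\Omega$, through
\begin{equation}\label{conv}
\int_s^tS_{t-r}G\dd w_r\doteq G(w_t-w_s)+\int_s^tS_{t-r}AG(w_r-w_s)\dd r.
\end{equation}

\subsection{Differentiability of the Terminal Cost}

Let $\Phi^w_{s,t}$ be the evolution map of \eqref{state}, and set
\[
\Psi(w)\doteq\ell(x_T(w)),\qquad p^w_t\doteq\ell\circ\Phi^w_{t,T},\qquad \sigma_t(w)\doteq G_t(x_t)'Dp^w_t(x_t)\in\R^m .
\]
Under $(\mathbf H)$, the last formula means $v^\top\sigma_t=D\ell(x_T)\zeta_T$, where $\zeta$ solves the linearization of \eqref{state} on $[t,T]$ with $\zeta_t=G_t(x_t)v$. We fix a Borel version of $\sigma$.

Call a functional \emph{cylindrical} if it is a $C_b^\infty$ function of the increments of $w$ over a finite partition of $I$. Its gradient $\nabla\in L^2$ represents its derivatives in the directions $\iota\eta$, $\eta\in L^2$. The Malliavin--Sobolev space $\mathbb D$ is the domain of the closure of $\nabla\colon L^2(\gamma)\to L^2(\mathrm dt\otimes\gamma)$.

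\begin{lemma}\label{lem}
Under $(\mathbf H)$ or $(\mathbf B)$, one has $\Psi\in\mathbb D$ and $\nabla\Psi=\sigma$. Under $(\mathbf B)$, the maps $Dp_t^w$ are bounded and Lipschitz on $X$, uniformly in $(t,w)$. Moreover, there are $K,M>0$, independent of $\alpha$ and $\epsilon$, such that
\[
|\sigma_t(w)|\le K,\quad |\Psi(w)-\Psi(w')|\le M\|w-w'\|_\infty,\quad
|\sigma_t(w)-\sigma_s(w')|\le M\bigl(|t-s|+\|w-w'\|_\infty\bigr).
\]
\end{lemma}

\subsection{The Optimal Law}

We recall F\"ollmer's theorem \cite{Follmer,Lehec}. If $\KL(\nu|\gamma)<\infty$, there is a unique nonanticipative feedback $\hat u=\hat u(t,w)$ of finite energy such that $(w-\iota\hat u)/\sqrt\epsilon$ is a Brownian motion under $\nu$. It satisfies $\frac\alpha2\E\|\hat u\|^2=\theta\,\KL(\nu|\gamma)$. Conversely, the input law of any admissible $u$ has finite entropy, and its feedback is $\hat u(t)=\E[u(t)\mid w_s,\ s\le t]$. Hence
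\[
\J[\nu]\doteq\nu(\Psi)+\theta\,\KL(\nu|\gamma)
\]
is the least cost at which the input law $\nu$ can be realized in $(\mathbf P_\epsilon)$. Define
\[
\mu\doteq Z^{-1}e^{-\Psi/\theta}\gamma,\qquad Z\doteq\gamma(e^{-\Psi/\theta}).
\]
Then $\J[\nu]=-\theta\log Z+\theta\,\KL(\nu|\mu)$. This gives the classical relations
\begin{equation}\label{gap}
V_\epsilon=-\theta\log Z,\qquad \J[\nu]-V_\epsilon=\theta\,\KL(\nu|\mu).
\end{equation}
Thus $\mu$ is the unique optimal input law.

\section{Two-Sided Increment Formula and Global Descent}

Given a baseline input $\bar w$ and another input $w$, define the splice
\[
(w\triangleright_t\bar w)_r\doteq w_{r\wedge t}+\bar w_{r\vee t}-\bar w_t .
\]
It has the increments of $w$ before time $t$ and those of $\bar w$ afterwards. With $\bar p\doteq p^{\bar w}$ and $x=x(w)$, put
\[
b_t(w,\bar w)\doteq\sigma_t(w\triangleright_t\bar w)=G_t(x_t)'D\bar p_t(x_t).
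\]
One \emph{sweep} of the method consists in solving the closed loop
\begin{equation}\label{sweep}
\dd w_t=u(t)\dd t+\sqrt\epsilon\dd W_t,\qquad u(t)=-\alpha^{-1}b_t(w,\bar w),
\end{equation}
with $W$ independent of $\bar w$. Let $P(\bar w)$ be the law of $w$. Repeated sweeps with independent noises produce inputs $w^k$ with laws $\nu_k=\nu_0P^k$, and controls $u^k$.

For $\epsilon=0$ and $\bar w=\iota\bar u$ with $\bar u$ bounded, \eqref{sweep} is the unconstrained descent step of \cite{source}. Let $u\triangleright_s\bar u$ equal $u$ before $s$ and $\bar u$ afterwards. Under $(\mathbf B)$, \cite[Prop.~1]{source} gives
\begin{equation}\label{trap}
\I[u\triangleright_s\bar u]=\I[\bar u]-\frac\alpha2\int_0^s|u-\bar u|^2\dd t .
\end{equation}
The noise-free iterates therefore never leave the path component of $u^0$ in $\{\I\le\I[u^0]\}\subset L^2$.

With noise, the increment formula takes the following form.

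\begin{proposition}\label{pro:inc}
Assume $(\mathbf H)$ or $(\mathbf B)$. For each $s\in I$, one has $\gamma\otimes\gamma$-a.s.
\begin{equation}\label{inc}
\Psi(w\triangleright_s\bar w)-\Psi(\bar w)=\int_0^sb_t^\top\dd w_t-\int_0^sb_t^\top\bd\bar w_t .
\end{equation}
The first term is an It\^o integral for the filtration $\mathcal F_t$ generated by $\bar w$ and $w|_{[0,t]}$. The second is a backward It\^o integral for the decreasing filtration $\mathcal G_t$ generated by $w$ and the increments of $\bar w$ on $[t,T]$.
\end{proposition}

This identity belongs to the two-sided calculus of Pardoux and Protter \cite{PP}; see also the interpolation formulas in \cite{DMS}. Its useful feature is that the second-order terms cancel. Introduce
\[
L_s\doteq\exp\Big(-\frac1\theta\int_0^sb_t^\top\dd w_t-\frac1{2\alpha\theta}\int_0^s|b_t|^2\dd t\Big),\qquad
L^*_s\doteq\exp\Big(-\frac1\theta\int_0^sb_t^\top\bd\bar w_t-\frac1{2\alpha\theta}\int_0^s|b_t|^2\dd t\Big).
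\]
Here $L_T$ is the Girsanov exponential of \eqref{sweep}. Likewise, $L_T^*$ corresponds to the \emph{reverse sweep}, which generates $\bar w$ from $w$, with the same drift, from time $T$ down to $0$. We write $P^*(w)\doteq L_T^*\,\gamma(\mathrm d\bar w)$. Exponentiating \eqref{inc} gives
\begin{equation}\label{balance}
e^{-\Psi(\bar w)/\theta}\,L_s=e^{-\Psi(w\triangleright_s\bar w)/\theta}\,L^*_s .
\end{equation}
The increment formula is thus a balance relation for the optimal law.

\begin{theorem}\label{th:main}
Assume $(\mathbf A)$ and either $(\mathbf H)$ or $(\mathbf B)$, and let $\epsilon>0$.
\begin{enumerate}
\item For $\gamma$-a.e.\ $\bar w$, the closed loop \eqref{sweep} has a weak solution with $\|u\|<\infty$ a.s., and its law is unique. Under $(\mathbf B)$, it has a unique solution for every $\bar w\in\Omega$ and every noise path.
\item If $\bar w$ has law $\mu$, then so does $w\triangleright_s\bar w$ for every $s\in I$. In particular, $\mu P=\mu$.
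\item If $\J[\nu_0]<\infty$, then, with $h_k\doteq\mathrm d\nu_k/\mathrm d\mu$,
\[
\J[\nu_k]-\J[\nu_{k+1}]=\theta\int\Ent_{P^*(w)}h_k\ \mu(\mathrm dw).
\]
This decrement is positive unless $\nu_k=\mu$. Moreover,
\[
\J[\nu_k]\downarrow V_\epsilon,\qquad \|\nu_k-\mu\|_\TV\to0 .
\]
\end{enumerate}
One may always take $\nu_0=\gamma$. Under $(\mathbf B)$, item 3 holds for every $\nu_0$ from $k=1$ on.
\end{theorem}

The theorem concerns laws and the feedbacks $\hat u^k$ that realize them. The applied control $u^k$ produces the same law of the state as $\hat u^k$. However, it also depends on $w^{k-1}$ and spends the extra energy $\frac\alpha2\E\|u^k-\hat u^k\|^2$. Under $(\mathbf B)$ this excess is $O(\sqrt\epsilon)$ for $k\ge2$; see \eqref{excess}.

For the rest of the section, assume $(\mathbf B)$. Since $\Psi$ is continuous and bounded below, and $\iota$ is compact, $\I$ attains its minimum $\I_*$ over $L^2$ at some $u^*$. Let $\Lambda(u)$ be the infimum, over continuous paths in $L^2$ from $u$ to $u^*$, of the maximum of $\I$ along the path. Define the \emph{critical depth}, the \emph{mixing time} and the \emph{cost gap} by
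\[
d\doteq\sup_{u\in L^2}\bigl(\Lambda(u)-\I[u]\bigr),\qquad
n_\epsilon\doteq\min\Big\{n\ge1\colon\sup_{\bar w\in\Omega}\|P^n(\bar w)-\mu\|_\TV\le\tfrac14\Big\},\qquad
\Delta_k\doteq\J[\nu_k]-V_\epsilon .
\]

\begin{theorem}\label{th:rate}
Assume $(\mathbf A)$ and $(\mathbf B)$, and let $\nu_0$ be arbitrary.
\begin{enumerate}
\item For every $\epsilon>0$, one has $n_\epsilon<\infty$ and $\Delta_{k+n_\epsilon}\le\Delta_k/2$ for $k\ge1$. For $\epsilon\le1$, also $\Delta_1\le C$.
\item The depth $d$ is finite, and $\displaystyle\lim_{\epsilon\to0}\alpha\epsilon\log n_\epsilon=d$.
\item If $\I-\frac\kappa2\|\cdot\|^2$ is convex on $L^2$ for some $\kappa>0$, then, for all $\epsilon>0$ and $k\ge1$,
\[
\Delta_{k+1}\le\Big(1+\frac{\alpha\kappa}{M^2T^2}\Big)^{-1}\Delta_k .
\]
\end{enumerate}
\end{theorem}

Item 2 is the analogue, for this chain, of the Arrhenius law for reversible annealing diffusions \cite{HKS}; see \cite{Jacquot} for annealing diffusions on Hilbert spaces. It shows that the mixing time is exponential in $1/\epsilon$ exactly when the deterministic cost has a barrier. In item 3, the rate does not depend on the noise. For comparison, the plain importance weight $\mathrm d\mu/\mathrm d\gamma$ has second moment at least $\exp\bigl((\|u^*\|^2+o(1))/(2\epsilon)\bigr)$ by Varadhan's lemma, even for convex problems.

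The iteration also evaluates the optimal feedback. Differentiating \eqref{gap} in $\mathrm x_0$ gives $G'DV_\epsilon(\mathrm x_0)=\mu(\sigma_0)$, while $u^{k+1}(0)=-\alpha^{-1}\sigma_0(w^k)$. By the law of large numbers for uniformly ergodic chains,
\[
\frac1n\sum_{k=1}^nu^k(0)\to-\alpha^{-1}G'DV_\epsilon(\mathrm x_0)\quad\text{a.s.}
\]
The limit is the Hamilton--Jacobi--Bellman feedback at the initial state.

We now return to $(\mathbf P)$. Each realization of $u^k$ is an ordinary control with $|u^k|\le K/\alpha$. The minimizer obeys the same bound, since $\alpha u^*=-\sigma(\iota u^*)$.

\begin{corollary}\label{cor}
Assume $(\mathbf A)$ and $(\mathbf B)$. For $\epsilon\le1$, $k\ge2$ and every $\nu_0$,
\begin{equation}\label{det}
0\le\E\,\I[u^k]-\I_*\le\Delta_k+C\sqrt\epsilon .
\end{equation}
Suppose that $U$ contains the ball $\{|\mathrm u|\le K/\alpha\}$. Then runs with parameters $(\epsilon_j,k_j)$ that make the right-hand side summable yield, almost surely, a minimizing sequence for $(\mathbf P)$. For a general $U$, such a sequence is obtained by applying the method to the penalized systems \eqref{pen} and projecting the variable $y$ onto $U$.
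\end{corollary}

\subsection{Implementation via Sample-and-Hold Updates}

Let $\bm h^1,\dots,\bm h^m$ be the columns of $G$. Fix $\delta>0$, $\tau=T/N$ and $t_i=i\tau$. Given $\bar w$, perform the following steps for $i=0,\dots,N-1$.
\begin{enumerate}
\item Replay $\bar w$ on $[t_i,T]$ to compute $\xi_j=\bigl(\bar p_{t_i}(x_{t_i}+\delta\bm h^j)-\bar p_{t_i}(x_{t_i})\bigr)/\delta$, $j=1,\dots,m$.
\item On $[t_i,t_{i+1}]$, solve \eqref{state} with $\mathrm dw_t=-\alpha^{-1}\xi\dd t+\sqrt\epsilon\dd W_t$, and record $w$.
\end{enumerate}
These are the finite differences of \cite[Algorithm~1]{source}, held constant on each interval. Let $\tilde\nu_k$ be the law of the $k$th input, starting from $w^0=0$. The discretization error stays bounded as $k$ grows.

\begin{proposition}\label{pro:sh}
Assume $(\mathbf A)$, $(\mathbf B)$ and $\epsilon\le1$. For all $k$,
\[
\|\tilde\nu_k-\mu\|_\TV\le2^{-\lfloor k/n_\epsilon\rfloor}+C\sqrt{n_\epsilon\Big(\tau+\frac{\tau^2+\delta^2}{\epsilon}\Big)} .
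\]
\end{proposition}

\subsection{Illustration: Heat Equation with a Nonconvex Cost}

On $X=C(\mathbb T^1)$, consider
\[
\partial_t\rho=\partial_{\vartheta\vartheta}\rho+u(t)\cos\vartheta,\qquad\rho_0=0,\qquad
\ell(\rho)=\varphi\Big(c\int_{\mathbb T^1}\rho\cos\vartheta\dd\vartheta\Big),
\]
where $\varphi$ is bounded below and $\varphi'$ is bounded and Lipschitz. For a suitable $c$, the argument of $\varphi$ at time $T$ is $y=\langle a,u\rangle$, with $a(t)\propto e^{t-T}$ and $\|a\|=1$. Then
\[
\I[u]=\Gamma(y)+\frac\alpha2\|u-ya\|^2,\qquad \Gamma(y)\doteq\varphi(y)+\frac\alpha2y^2 .
\]
Suppose that $\Gamma$ has exactly three critical points: a global minimum $y_*$, a higher local minimum $y_1$, and a maximum $y_2$ between them. By \eqref{trap}, the noise-free method started near $y_1a$ never achieves a cost below $\Gamma(y_1)$. With noise, the law of $y$ converges from every initial input to the density proportional to $e^{-\Gamma/\theta}$, which concentrates at $y_*$ as $\epsilon\to0$. The exponent in Theorem~\ref{th:rate} is $d=\Gamma(y_2)-\Gamma(y_1)$.

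\section{CONCLUSION}

For a quadratic control cost and noise in the control channels, the exact increment formula is the balance relation of the optimal law. Under $(\mathbf H)$ or $(\mathbf B)$, a descent method that stores one baseline path therefore converges in law to the global solution of the stochastic problem. Our rates and deterministic conclusions require $(\mathbf B)$. We leave open the rates for state-dependent channels, and an exact version for stochastic problems with pointwise control constraints.

\section*{Appendix: Proofs of Main Results}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem}}

Assume $(\mathbf H)$. By \cite[Sec.~3]{FT}, $x_T$ has moments of all orders and is Malliavin differentiable. Its derivative at time $t$ in the direction $v$ is the value $\zeta_T$ that defines $\sigma_t$. The equation for $\zeta$ is linear with bounded coefficients, so the fourth moment of $\zeta_T$ is bounded uniformly in $t$. Since $D\ell$ grows at most linearly, the chain rule gives the claim.

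Assume $(\mathbf B)$. The term \eqref{conv} is continuous in $t$, linear in $w$, and bounded by $C\|w\|_\infty$. Subtracting it from the state gives a deterministic equation in which the argument of $f_t$ is shifted. By \cite[Lemma~1]{source}, $\Phi^w_{s,t}$ is then well defined and Fr\'echet differentiable, and its derivative satisfies
\[
J_{s,t}\,\mathrm z=S_{t-s}\mathrm z+\int_s^tS_{t-r}Df_r\bigl(\Phi^w_{s,r}(\mathrm x)\bigr)J_{s,r}\,\mathrm z\dd r,\qquad \mathrm z\in X .
\]
Gronwall's inequality shows in turn that $\Phi^w_{s,t}(\mathrm x)$ is Lipschitz in $(\mathrm x,w)$, that $J_{s,t}$ is bounded, and that $J_{s,t}$ is Lipschitz in $(\mathrm x,w)$. All bounds are uniform in $s\le t$. The composition rule extends from smooth $w$ by continuity. Hence $\Psi$ is Lipschitz, and $Dp^w_t=D\ell(\Phi^w_{t,T})J_{t,T}$ is bounded and Lipschitz in $(\mathrm x,w)$.

Along a trajectory, $J_{s,T}=J_{t,T}J_{s,t}$. Since $G$ maps into $D(A)$,
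\[
\|J_{s,t}G-G\|\le\|S_{t-s}G-G\|+C(t-s)\le C(t-s).
\]
This gives the Lipschitz bound for $\sigma$ in time.

The derivative $z$ of $x$ in the direction $\iota\eta$ solves $z_t=\int_0^tS_{t-r}(Df_r(x_r)z_r+G\eta(r))\dd r$. Thus $z_T=\int_0^TJ_{r,T}G\eta(r)\dd r$, and the derivative of $\Psi$ is $\langle\sigma(w),\eta\rangle$. Let $\Pi_n$ be piecewise linear interpolation on the $n$th dyadic grid. Then $\Psi\circ\Pi_n$ is a Lipschitz $C^1$ function of finitely many increments, so it belongs to $\mathbb D$. Its gradient consists of the cell averages of $\sigma(\Pi_nw)$. By dominated convergence, $\Psi\circ\Pi_n\to\Psi$ in $L^2(\gamma)$, and the gradients converge to $\sigma$. Closedness of $\nabla$ finishes the proof.

\subsection{Proof of Proposition~\ref{pro:inc}}

We prove \eqref{inc} for every $\Psi\in\mathbb D$, with $y^t\doteq w\triangleright_t\bar w$ and $b_t=(\nabla\Psi)_t(y^t)$. The process $y^t$ is continuous in $t$ and adapted to both $\mathcal F_t$ and $\mathcal G_t$. Hence $b$ is progressively measurable for both filtrations. Under $\gamma\otimes\gamma$, each $y^t$ has law $\gamma$. By the It\^o isometry, every term of \eqref{inc} is therefore continuous in $\Psi$ as a map $\mathbb D\to L^2(\gamma\otimes\gamma)$. It suffices to treat cylindrical $\Psi$.

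Take a partition $(s_i)$ of $[0,s]$ that contains the nodes of $\Psi$ in this interval. Let $a_i$ and $\bar a_i$ be the increments of $w$ and $\bar w$ over $[s_i,s_{i+1}]$. The paths $y^{s_i}$ and $y^{s_{i+1}}$ have the same increments outside this cell. Hence there is a function $\chi_i$ on $\R^m$, depending on those increments and with uniformly bounded derivatives, such that
\[
\Psi(y^{s_i})=\chi_i(\bar a_i),\quad \Psi(y^{s_{i+1}})=\chi_i(a_i),\quad b_{s_i+}=D\chi_i(\bar a_i),\quad b_{s_{i+1}-}=D\chi_i(a_i).
\]
Let $R_t$ be the Hessian of $\Psi$ at $y^t$ with respect to the increment whose interval contains $t$. Then $R$ is piecewise continuous and $R_{s_i+}=D^2\chi_i(\bar a_i)$. In the Taylor expansions at the origin the mixed terms cancel, and
\[
\chi_i(a_i)-\chi_i(\bar a_i)=b_{s_i+}^\top a_i-b_{s_{i+1}-}^\top\bar a_i+\tfrac12\bigl(a_i^\top R_{s_i+}a_i-\bar a_i^\top R_{s_i+}\bar a_i\bigr)+O\bigl(|a_i|^3+|\bar a_i|^3\bigr).
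\]
Sum over $i$ and let the mesh tend to zero. The first two sums converge in probability to the forward and backward integrals. Both quadratic sums converge to $\epsilon\int_0^s\operatorname{tr}R_t\dd t$, so their difference tends to zero. The remainder also tends to zero.

\subsection{Proof of Theorem~\ref{th:main}}

Let $\mathsf E$ denote expectation under $\gamma\otimes\gamma$. By \eqref{balance}, we may define
\begin{equation}\label{q}
q\doteq Z^{-1}e^{-\Psi(\bar w)/\theta}L_T=Z^{-1}e^{-\Psi(w)/\theta}L_T^*,\qquad Q\doteq q\cdot(\gamma\otimes\gamma).
\end{equation}
We first show that, for every $\Psi\in\mathbb D$ bounded below and every bounded Borel $g$,
\begin{equation}\label{splice}
\mathsf E\bigl[q\,g(y^s)\bigr]=\mu(g),\qquad s\in I .
\end{equation}

\emph{Cylindrical functionals.} Here $b$ is bounded. Novikov's condition, applied forward and backward in time, gives $\mathsf E[L_T|\mathcal F_s]=L_s$ and $\mathsf E[L^*_s|\mathcal G_s]=1$. Since $y^s$ is measurable for both $\mathcal F_s$ and $\mathcal G_s$, \eqref{balance} yields
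\[
Z\,\mathsf E[q\,g(y^s)]=\mathsf E\bigl[e^{-\Psi(\bar w)/\theta}L_s\,g(y^s)\bigr]=\mathsf E\bigl[e^{-\Psi(y^s)/\theta}L^*_s\,g(y^s)\bigr]=\mathsf E\bigl[e^{-\Psi(y^s)/\theta}g(y^s)\bigr]=Z\mu(g).
\]
Next, apply Girsanov's theorem and then \eqref{splice} at each time $t$:
\begin{equation}\label{entq}
\mathsf E[q\log q]=\KL(\mu|\gamma)+\frac1{2\alpha\theta}\,Q\Big(\int_0^T|b_t|^2\dd t\Big)=\KL(\mu|\gamma)+\frac1{2\alpha\theta}\,\mu\bigl(\|\nabla\Psi\|^2\bigr).
\end{equation}

\emph{General functionals.} Take cylindrical $\Psi_n\to\Psi$ in $\mathbb D$. We may assume that they have a common lower bound. To arrange this, compose them with a smooth function that is bounded below, has bounded derivatives, and is the identity on $[\inf\Psi-1,\infty)$. The corresponding densities $\mathrm d\mu_n/\mathrm d\gamma$ are then uniformly bounded and converge in probability to $\mathrm d\mu/\mathrm d\gamma$. By \eqref{entq}, $\sup_n\mathsf E[q_n\log q_n]<\infty$, so $(q_n)$ is uniformly integrable. The It\^o isometry gives $q_n\to q$ in probability, and hence in $L^1$. Thus \eqref{splice} passes to the limit.

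\emph{Items 1 and 2.} The cases $s=0$ and $s=T$ of \eqref{splice} show that both marginals of $Q$ equal $\mu$. By \eqref{q}, it follows that $\int L_T\,\gamma(\mathrm dw)=1$ for a.e.\ $\bar w$, and $\int L_T^*\,\gamma(\mathrm d\bar w)=1$ for a.e.\ $w$. By Girsanov's theorem, $L_T\,\gamma(\mathrm dw)$ is the law of a weak solution of \eqref{sweep}.

For uniqueness, we use \cite[Thm.~7.7]{LS}: if a nonanticipative drift is a.s.\ square integrable in time, both along a solution and along the driftless process, then the law of the solution has the Girsanov density. The second condition holds for a.e.\ $\bar w$, because $\mathsf E\|b\|^2<\infty$. We conclude that
\[
Q=\mu(\mathrm d\bar w)\,P(\bar w)(\mathrm dw)=\mu(\mathrm dw)\,P^*(w)(\mathrm d\bar w),
\]
and item 2 is \eqref{splice}.

Under $(\mathbf B)$, Lemma~\ref{lem} gives $|b|\le K$ and
\begin{equation}\label{lipb}
|b_t(w,\bar w)-b_t(w',\bar w')|\le M\Big(\sup_{r\le t}|w_r-w'_r|+2\|\bar w-\bar w'\|_\infty\Big).
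\end{equation}
Picard iteration therefore solves \eqref{sweep} uniquely, path by path. The same applies to the reverse sweep, in the unknown $r\mapsto\bar w_T-\bar w_{T-r}$. So $P$ and $P^*$ are defined everywhere. Finally, $|u^1|\le K/\alpha$ implies
\begin{equation}\label{first}
\J[\nu_1]\le\Psi(0)+M\bigl(KT/\alpha+\sqrt\epsilon\,\E\|W\|_\infty\bigr)+K^2T/(2\alpha)\quad\text{for every }\nu_0 .
\end{equation}

\emph{Item 3.} Write $P^*h(w)\doteq P^*(w)(h)$, and similarly for $P$. The two disintegrations of $Q$ give $h_{k+1}=P^*h_k$ and $\mu P^*=\mu$. Consequently,
\begin{equation}\label{decr}
\Ent_\mu h-\Ent_\mu P^*h=\int\Ent_{P^*(w)}h\ \mu(\mathrm dw).
\end{equation}
Together with \eqref{gap}, this is the decrement formula. Since $P^*(w)$ is equivalent to $\mu$ for a.e.\ $w$, the decrement vanishes only if $h_k$ is constant.

Let $g$ be bounded and $g_k\doteq(P^*)^kg$. Under $Q$, the variable $g_{k+1}(w)$ is the conditional expectation of $g_k(\bar w)$ given $w$. Hence
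\[
\int|g_k(\bar w)-g_{k+1}(w)|^2\dd Q=\mu(g_k^2)-\mu(g_{k+1}^2)\to0 .
\]
Since $q>0$, we have $\mu\otimes\mu\ll Q$. The integrands are uniformly bounded, so their integrals under $\mu\otimes\mu$ also tend to zero. These integrals equal $\Var_\mu g_k+\Var_\mu g_{k+1}$. Therefore $(P^*)^kg\to\mu(g)$ in $L^1(\mu)$. As $P^*$ is a contraction of $L^1(\mu)$, this extends to all $g\in L^1(\mu)$.

In particular, $h_k\to1$ in $L^1(\mu)$. Put $\phi(r)\doteq r\log r-r+1$. Jensen's inequality gives $0\le\phi(h_k)\le(P^*)^k\phi(h_0)$, and the right-hand side converges in $L^1(\mu)$. So $(\phi(h_k))$ is uniformly integrable, and $\KL(\nu_k|\mu)=\mu(\phi(h_k))\to0$.

\subsection{Proof of Theorem~\ref{th:rate}}

We use the following form of Girsanov's theorem. Let $\pi,\pi'$ be the laws generated by the noise $\sqrt\epsilon\,W$ and two bounded nonanticipative drifts. Suppose that along every path the drifts differ by at most $a\sqrt\epsilon$ in $L^2$. Then $\mathrm d\pi'/\mathrm d\pi=\mathcal E\doteq e^{Y_T-\langle Y\rangle_T/2}$, where $Y$ is a continuous $\pi$-martingale with $Y_0=0$ and $\langle Y\rangle_T\le a^2$. Hence, for $\lambda\in\R$ and $p\ge1$,
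\begin{equation}\label{gir}
\pi(e^{\lambda Y_T})\le e^{\lambda^2a^2/2},\qquad \pi(\mathcal E^p)\le e^{p(p-1)a^2/2},\qquad \KL(\pi|\pi')\le a^2/2 .
\end{equation}

\emph{Item 1.} By \eqref{gir} and the Bretagnolle--Huber inequality,
\[
\|P(\bar w)-P(\bar w')\|_\TV\le1-\tfrac12e^{-2K^2T/(\alpha\theta)}\quad\text{for all }\bar w,\bar w' .
\]
The Dobrushin coefficient of a kernel, namely the supremum of such distances, is submultiplicative. Thus $n_\epsilon\le4e^{2K^2T/(\alpha\theta)}$. By the definition of $n_\epsilon$, the coefficient of $P^{n_\epsilon}$ is at most $1/2$. A Markov kernel multiplies relative entropy by at most its Dobrushin coefficient \cite{DLM}. Now use \eqref{gap}, \eqref{first} and $V_\epsilon\ge\inf\ell$.

\medskip
\emph{Preliminaries for item 2.} Identify $u$ with $\iota u\in\Omega$, and take all balls and distances in $\|\cdot\|_\infty$. Set $\I=\infty$ outside $\iota L^2$. After adding a constant to $\ell$, assume $\I_*=0$. The sublevel sets of $\I$ are compact in $\Omega$. Since $\Psi$ is continuous and bounded below, Schilder's theorem and Varadhan's lemma \cite{DZ} give
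\begin{equation}\label{ldp}
\liminf_{\epsilon\to0}\theta\log\mu(O)\ge-\inf_O\I\quad(O\text{ open}),\qquad
\limsup_{\epsilon\to0}\theta\log\mu(E)\le-\inf_E\I\quad(E\text{ closed}).
\end{equation}
Using the control $u^*$ in $(\mathbf P_\epsilon)$ gives
\begin{equation}\label{Vup}
V_\epsilon\le\I_*+C\sqrt\epsilon .
\end{equation}
Hence $\mathrm d\mu/\mathrm d\gamma=e^{(V_\epsilon-\Psi)/\theta}\le e^{C/\theta}$.

\medskip
\emph{Lower bound in item 2.} We may assume $d>0$. Take $u$ and numbers $c,c'$ with $\I[u]<c<c'<\Lambda(u)$, and put $r\doteq(c'-c)/(3M)$. Split $\{\I\le c\}$ into
\[
\mathcal K_0\doteq\{\I\le c,\ \Lambda>c'\}\ni u,\qquad \mathcal K_1\doteq\{\I\le c,\ \Lambda\le c'\}\ni u^* .
\]
Suppose that $v_0\in\mathcal K_0$ and $v_1\in\mathcal K_1$ are at distance at most $3r$. The energy is convex and $\Psi$ is $M$-Lipschitz, so $\I\le c+3Mr=c'$ on the segment joining them. This forces $\Lambda(v_0)\le c'$, a contradiction. Hence $\dist(\mathcal K_0,\mathcal K_1)\ge3r$.

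Let $O\doteq\{\dist(\cdot,\mathcal K_0)<r\}$ and $E\doteq\{r\le\dist(\cdot,\mathcal K_0)\le2r\}$. The set $E$ is closed, and $\I>c$ on it. Put $t_i=iT/N$. If $\bar w\in O$ and $w\notin O$, then either some $y^{t_i}$ with $i\ge1$ lies in $E$, or two consecutive splices are more than $r$ apart. In the second case, $w$ or $\bar w$ moves by more than $r/2$ from its value at $t_i$ within some cell $[t_i,t_{i+1}]$.

Under $Q$, all splices have law $\mu$, including $\bar w$ and $w$. The bound $\mu\le e^{C/\theta}\gamma$ and the Gaussian maximal inequality give
\[
\mathsf q\doteq Q(\bar w\in O,\ w\notin O)\le N\mu(E)+4mN\exp\Big(\frac C\theta-\frac{r^2N}{8mT\epsilon}\Big).
\]
Fix $N$ large, independently of $\epsilon$. Then \eqref{ldp} yields $\limsup\theta\log\mathsf q\le-c$. Since $Q$ has equal marginals, $\mathsf q$ is also the probability of the opposite transition.

Let $O'$ be one of $O$, $\Omega\setminus O$ with $\mu(O')\le1/2$. It contains a fixed neighborhood of $u$ or of $u^*$, so $\liminf\theta\log\mu(O')\ge-\I[u]$. For the stationary chain,
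\[
\tfrac14\mu(O')\le\mathbb P\bigl(w^0\in O',\ w^{n_\epsilon}\notin O'\bigr)\le n_\epsilon\mathsf q .
\]
Thus $\liminf\theta\log n_\epsilon\ge c-\I[u]$. Taking suprema over $c$ and $u$ gives $\liminf\theta\log n_\epsilon\ge d$. The bound on $n_\epsilon$ from item 1 now shows that $d<\infty$.

\medskip
\emph{Upper bound in item 2.} By Cauchy--Schwarz, \eqref{gir}, the Lipschitz bound on $\Psi$ and the Gaussian tail of $\|W\|_\infty$, there is $C_1>0$ such that, for all $\bar w$ and $\epsilon\le1$,
\begin{equation}\label{warm}
\int\Big(\frac{\mathrm dP(\bar w)}{\mathrm d\mu}\Big)^2\dd\mu\le e^{-V_\epsilon/\theta}\,\gamma(L_T^4)^{1/2}\,\gamma(e^{2\Psi/\theta})^{1/2}\le e^{C_1/\theta}.
\end{equation}
Let $g\colon\Omega\to[0,1]$ be Borel. Set $v(\bar w)\doteq\Var_{P(\bar w)}g$ and
\[
\mathcal D(g)\doteq\mu(v)=\Var_\mu g-\Var_\mu Pg .
\]
Fix $\delta>0$. By \eqref{lipb}, \eqref{gir} and Cauchy--Schwarz, there is $r>0$, independent of $\epsilon$ and $g$, such that
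\[
|Pg(\bar w')-Pg(\bar w)|^2\le e^{\delta/\theta}v(\bar w)\quad\text{whenever }\|\bar w-\bar w'\|_\infty\le2r .
\]
Every open ball $O$ of radius $r$ contains a point where $v\le\mathcal D(g)/\mu(O)$. Therefore
\begin{equation}\label{osc}
\bigl(\operatorname{osc}_OPg\bigr)^2\le4e^{\delta/\theta}\,\mathcal D(g)/\mu(O).
\end{equation}

By lower semicontinuity, the compact set $\{\I\le C_1+2\}$ is covered by finitely many open balls $O_j$, with centers $y_j$ in this set and radii at most $r$, such that $\I\ge\I[y_j]-\delta$ on $\overline{O_j}$. Join $y_j$ to $u^*$ by a path on which $\I\le\I[y_j]+d+\delta$. Choose a finite chain of open balls of radius $r$ centered on this path, the first at $y_j$ and the last at $u^*$, with consecutive balls intersecting. These choices do not depend on $\epsilon$ or $g$.

For small $\epsilon$, \eqref{ldp} gives three estimates:
\begin{itemize}
\item each ball of the $j$th chain has measure at least $e^{-(\I[y_j]+d+2\delta)/\theta}$;
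\item $\mu(O_j)\le e^{-(\I[y_j]-2\delta)/\theta}$;
\item the complement of $\bigcup_jO_j$ has measure at most $\beta\doteq e^{-(C_1+1)/\theta}$.
\end{itemize}
Add the oscillations \eqref{osc} along the $j$th chain and integrate over $O_j$. The terms $\I[y_j]$ cancel. With a constant $C_\delta$ that depends only on the cover and the chains,
\[
\Var_\mu Pg\le\int|Pg-Pg(u^*)|^2\dd\mu\le\Xi\,\mathcal D(g)+\beta,\qquad \Xi\doteq C_\delta\,e^{(d+5\delta)/\theta}.
\]
Equivalently, $(1+\Xi)\Var_\mu Pg\le\Xi\Var_\mu g+\beta$. Iteration gives $\Var_\mu P^kg\le e^{-k/(1+\Xi)}+\beta$. For $k\ge(1+\Xi)(C_1+1)/\theta$, estimate \eqref{warm} implies
\[
|P^{k+1}g(\bar w)-\mu(g)|^2\le e^{C_1/\theta}\Var_\mu P^kg\le2e^{-1/\theta}.
\]
For small $\epsilon$ this is below $1/16$, uniformly in $g$ and $\bar w$. Hence $\limsup\theta\log n_\epsilon\le d+5\delta$, and $\delta$ is arbitrary.

\medskip
\emph{Item 3.} We combine a direct and a reverse logarithmic Sobolev inequality; see \cite{BGL} for these notions. Let $h>0$ be bounded and bounded away from zero, and let $g\doteq P^*h$. By \eqref{lipb}, the estimates \eqref{gir} apply, in reversed time, to $\pi=P^*(w)$ and $\pi'=P^*(w+\iota\eta)$ with $a^2=M^2T^2\|\eta\|^2/(\alpha\theta)$. Since $\mathcal E-1-Y_T=O(a^2)$ in $L^2(\pi)$ as $a\to0$,
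\[
g(w+\iota\eta)-g(w)=\pi(hY_T)+O(a^2),
\]
uniformly in $w$. The entropy inequality and \eqref{gir} give $\lambda\pi(hY_T)\le\Ent_\pi h+g(w)\lambda^2a^2/2$ for all real $\lambda$. Hence $\pi(hY_T)^2\le2a^2g(w)\Ent_\pi h$. It follows that $g$ is Lipschitz along $\iota L^2$, and that its local slope in the $L^2$ norm satisfies
\begin{equation}\label{rev}
\frac{|\nabla g|^2(w)}{g(w)}\le\frac{2M^2T^2}{\alpha\theta}\Ent_{P^*(w)}h .
\end{equation}

Write $w=\iota v+z^n$ with $\iota v=\Pi_nw$. Under $\gamma$, the step function $v$ and the remainder $z^n$ are independent. Under $\mu$, the conditional density of $v$ given $z^n$ is therefore proportional to
\[
\exp\Big(-\theta^{-1}\big[\Psi(z^n+\iota v)+\tfrac\alpha2\|v\|^2\big]\Big).
\]
If $z^n$ is replaced by an element of $\iota L^2$, the bracket is $\kappa$-strongly convex in $v$, by hypothesis. By density and continuity of $\Psi$, this holds for every $z^n\in\Omega$. The Bakry--\'Emery inequality \cite{BGL} bounds the conditional entropy of $g$ by $\theta/(2\kappa)$ times the conditional mean of $|\nabla g|^2/g$. With $g_n\doteq\E_\mu[g|z^n]$, we obtain from \eqref{rev} and \eqref{decr}
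\[
\mu(g\log g)-\mu(g_n\log g_n)\le\frac{M^2T^2}{\alpha\kappa}\bigl(\Ent_\mu h-\Ent_\mu g\bigr).
\]
The $\sigma$-fields generated by $z^n$ decrease to the tail field of the L\'evy--Ciesielski coefficients of $w$. This field is trivial under $\gamma$, and hence under $\mu$. So $g_n\to\mu(g)$ boundedly, and
\[
\Big(1+\frac{\alpha\kappa}{M^2T^2}\Big)\Ent_\mu P^*h\le\Ent_\mu h .
\]
Apply this to $h=(h_k\wedge j)\vee j^{-1}$ and let $j\to\infty$. Fatou's lemma on the left and dominated convergence on the right prove item 3.

\subsection{Proof of Corollary~\ref{cor}}

For $s\le t$, Lemma~\ref{lem} gives
\[
|b_t-b_s|\le M\Big(t-s+\sup_{r\in[s,t]}|w_r-w_s|+\sup_{r\in[s,t]}|\bar w_r-\bar w_s|\Big).
\]
Suppose that each of $w,\bar w$ is either zero or of the form $\iota u+\sqrt\epsilon\,W$ with $|u|\le C$. Then
\begin{equation}\label{mod}
\E|b_t-b_s|^2\le C\bigl((t-s)^2+\epsilon(t-s)\bigr).
\end{equation}
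This applies to $(w^k,w^{k-1})$ for $k\ge2$.

The filter $\hat u^k(t)$ is the best mean-square estimate of $u^k(t)$ from the past of $w^k$. Compare it with the estimate $0$ for $t<\tau$, and with $(w^k_t-w^k_{t-\tau})/\tau$ for $t\ge\tau$. For $\tau=T\sqrt\epsilon$, \eqref{mod} gives
\begin{equation}\label{excess}
\E\|u^k-\hat u^k\|^2\le C\bigl(\tau+\tau^2+\epsilon\tau+\epsilon/\tau\bigr)\le C\sqrt\epsilon .
\end{equation}
Since $|\Psi(\iota u^k)-\Psi(w^k)|\le M\sqrt\epsilon\,\|W\|_\infty$,
\[
\E\,\I[u^k]\le\E\Psi(w^k)+\frac\alpha2\E\|\hat u^k\|^2+\frac\alpha2\E\|u^k-\hat u^k\|^2+C\sqrt\epsilon\le\J[\nu_k]+C\sqrt\epsilon .
\]
With \eqref{Vup}, this proves \eqref{det}. Parameters that make the bounds summable exist by Theorem~\ref{th:rate}. Nonnegative random variables with summable means tend to zero almost surely, which gives the second claim.

For a general $U$, fix $\mathrm u_0\in U$ and $\lambda\in(0,1]$. Put $\varrho\doteq\sqrt{1+\dist^2(\cdot,U)}-1$, and append the equations
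\begin{equation}\label{pen}
\lambda\dot y=u-y,\quad y(0)=\mathrm u_0,\qquad \lambda\dot z=\varrho(y),\quad z(0)=0 .
\end{equation}
Add to $\ell$ the function equal to $z$ for $z\ge0$ and to $e^z-1$ for $z<0$. The enlarged system satisfies $(\mathbf A)$ and $(\mathbf B)$, and its cost is $\I^\lambda[u]=\I[u]+\lambda^{-1}\int_I\varrho(y)\dd t$. For $u\in\mathcal U$, convexity gives $y(t)\in U$. Thus $\min_{L^2}\I^\lambda\le\inf_{\mathcal U}\I$.

Let $\I^\lambda[u]\le\min\I^\lambda+\eta$ with $\eta\le1$, and let $v(t)$ be the projection of $y(t)$ onto $U$. With constants independent of $\lambda$, we have $\|u\|\le C$ and $\int_I\varrho(y)\dd t\le C\lambda$. Equation \eqref{pen} and the inequality $\dist(\cdot,U)\le\varrho+\sqrt{2\varrho}$ then give
\[
\|\iota u-\iota y\|_\infty=\lambda\|y-\mathrm u_0\|_\infty\le C\sqrt\lambda,\qquad \|y\|^2\le\|u\|^2+\lambda|\mathrm u_0|^2,\qquad \|v-y\|_{L^1}\le C\sqrt\lambda .
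\]
Also $|v|^2-|y|^2\le2|v|\,|v-y|$, and $U$ is bounded. Hence
\[
\I[v]\le\I[u]+C\sqrt\lambda\le\inf_{\mathcal U}\I+\eta+C\sqrt\lambda .
\]
It remains to take $\lambda_j\to0$ and to choose $(\epsilon_j,k_j)$ so that the bound \eqref{det} for $\I^{\lambda_j}$ is at most $2^{-j}$.

\subsection{Proof of Proposition~\ref{pro:sh}}

By Lemma~\ref{lem}, the vector $\xi$ computed at time $t_i$ is bounded, and $|\xi-b_{t_i}|\le C\delta$. So \eqref{mod} applies to the discretized chain. Along that chain, the applied drift differs from $-b_t/\alpha$ by at most $C(\delta^2+\tau^2+\epsilon\tau)$ in mean square. Girsanov's theorem and the chain rule for relative entropy give
\[
\KL(\tilde\nu_{k+n}|\tilde\nu_kP^n)\le Cn\bigl(\tau+(\tau^2+\delta^2)/\epsilon\bigr).
\]
Take $n=n_\epsilon$. By Pinsker's inequality and the bound $1/2$ on the Dobrushin coefficient of $P^{n_\epsilon}$,
\[
\|\tilde\nu_{k+n_\epsilon}-\mu\|_\TV\le\tfrac12\|\tilde\nu_k-\mu\|_\TV+C\sqrt{n_\epsilon\bigl(\tau+(\tau^2+\delta^2)/\epsilon\bigr)} .
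\]
Iterating this inequality proves the claim.

\end{document}
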